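\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\g{\gamma}
\def\G{\Gamma}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\PL{\mathcal{F}^{\mathrm{PL}}}
\def\Lip{\mathcal{F}^{\mathrm{Lip}}}
\def\one{\mathbf{1}}
\DeclareMathOperator*{\LIM}{LIM}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\back}{back}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Characterization of Axiomatic Attribution Methods\\ on Non-Smooth Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path methods such as Integrated Gradients (IG) are usually justified by axioms. For smooth models, Lundstrom, Huang and Razaviyayn showed that completeness, linearity, sensitivity(b) and non-decreasing positivity characterize the ensembles of monotone path methods. For networks with ReLU or max layers, their result gives one implication, and only when the paths spend no time on the network's kinks. This paper removes that restriction without adding an axiom. 1) On these networks, and on all Lipschitz models, the four axioms hold if and only if the method is an ensemble of monotone paths, each carrying a linear \emph{gradient rule}. 2) We find the exact range of a feature's attribution for a network, given the method's action on smooth models. 3) On ReLU networks and on Lipschitz models, the same methods are exactly the limits of ensembles of axis-parallel paths whose backtracking tends to zero. 4) We give counterexamples to simpler descriptions. In particular, the third result fails for the intermediate class of networks with analytic and max layers.
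\end{abstract}

\section{Introduction}

Attribution methods explain a prediction of a deep network by dividing it among the input features. Many of them move from a baseline to the input and credit each feature with the change it causes on the way. IG \citep{sty} follows a straight line, Guided IG \citep{guided} adapts the path to the model, and the Shapley value \citep{shap} averages over paths along the edges of a box. These ideas come from cooperative games and cost sharing \citep{as,fm}.

\citet{sty} claimed that a short list of axioms forces a method to be of this kind. \citet{lhr} refuted the claim for monotone paths, added the axiom of non-decreasing positivity (NDP), and derived a characterization for smooth models from a theorem of \citet{friedman}. They extended one direction to networks with ReLU and max layers, assuming that the paths meet the non-smooth set only at a null set of times. The same assumption is made by \citet{lr}. We know of no description of all methods satisfying the axioms when it fails.

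\medskip
\noindent\textbf{Contributions.} Our main result, Theorem~\ref{thm:main}, is such a description. It is an equivalence, it holds at every input and baseline, and it makes no assumption about where the paths run. It covers the whole network class of \citet{lhr}, the ReLU networks alone, and the class of all Lipschitz functions. On smooth models it reduces to the known characterization.

We then ask how much freedom the kinks leave. Theorem~\ref{thm:range} gives the exact interval of possible attributions to a feature, which replaces the null-set assumption by a necessary and sufficient condition. Finally, Theorem~\ref{thm:stair} gives a second characterization, for ReLU networks and Lipschitz models, that uses only differences of model values. It implies that every method satisfying the axioms on ReLU networks extends to all Lipschitz models. Theorem~\ref{thm:horn} shows that this becomes false once analytic layers are allowed.

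\section{Background}

\subsection{Attribution Methods and Axioms}

A \emph{model class} $\F$ is a vector space of Lipschitz functions on a box $[a,b]\subset\R^n$ that contains the affine functions. A \emph{baseline attribution method} assigns a vector $A(x,x',F)\in\R^n$ to an input $x$, a baseline $x'$ and a function $F\in\F$. Implementation invariance is thus built in. The axioms below concern one pair $(x,x')$ at a time, so we fix the pair and write $A(F)$.

Let $[x',x]$ be the box with opposite vertices $x'$ and $x$. Call $F$ \emph{$i$-monotone} if, within this box, $F(y)$ never decreases when $y_i$ moves toward $x_i$ and the other coordinates stay fixed.
\begin{enumerate}
\item \emph{Completeness}: $\sum_iA_i(F)=F(x)-F(x')$.
\item \emph{Linearity}: $A$ is linear in $F$.
\item \emph{Sensitivity(b)}: $A_i(F)=0$ if $F$ does not depend on $y_i$.
\item \emph{NDP}: $A(F)\ge0$ if $F$ is $i$-monotone for every $i$.
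\end{enumerate}
We call a method \emph{axiomatic} if it satisfies all four. The forward direction of the next lemma is Lemma~4 of \citet{lhr}.

\begin{lemma}\label{lem:M}
A linear and complete method is axiomatic if and only if
\begin{equation}\label{M}
A_i(F)\ge0\quad\text{whenever $F$ is $i$-monotone.}\tag{M}
\end{equation}
\end{lemma}

Applying \eqref{M} to $F$ and $-F$ shows that $A(F)$ depends only on the restriction of $F$ to $[x',x]$, and that $A_i=0$ if $x_i=x_i'$. We delete such coordinates and rescale the others. From now on, therefore, $x'=0$, $x=\one=(1,\dots,1)$, and models are functions on $K=[0,1]^n$.

Three model classes will recur, $\PL\subset\F^2\subset\Lip$.
\begin{itemize}
\item $\PL$ consists of the continuous piecewise affine functions with finitely many polyhedral pieces. These are the ReLU networks with affine layers \citep{ovch,arora}.
\item $\F^2$ is the class of \citet{lhr}: feed-forward networks with real-analytic layers and max layers.
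\item $\Lip$ consists of all Lipschitz functions.
\end{itemize}
A continuous $F$ is \emph{piecewise $C^r$} if $K$ has a finite cover by open sets, each with a finite list of $C^r$ functions (the \emph{pieces}), such that at every point of $K$ in the set, $F$ agrees with a piece from its list. By induction on the layers, every $F\in\F^2$ is piecewise $C^\infty$.

Put $\|F\|=|F(0)|+\max_i\|\partial_iF\|_\infty$, and let $\overline\F$ be the closure of $\F$ in $\Lip$ under this norm. An axiomatic method has $A_i(y_i)=1$, so \eqref{M} gives
\begin{equation}\label{eq:dom}
A_i(F)\le\esssup_K\partial_iF,\qquad |A_i(F)|\le\|F\|.
\end{equation}
Hence $A$ extends by continuity to $\overline\F$. When $\overline\F$ contains the polynomials, we call the restriction of this extension to polynomials the \emph{smooth part} of $A$.

\subsection{What Do the Axioms Determine?}

Let $\G$ be the set of maps $\g:[0,1]\to K$ with non-decreasing coordinates and $\sum_i\g_i(t)=nt$. Every continuous monotone path from $0$ to $\one$ has such a parametrization.\footnote{\citet{lhr} define paths to be piecewise smooth. We allow all continuous monotone paths, since each of them gives an axiomatic method on $C^1$ models.} Each $\g\in\G$ is Lipschitz with $0\le\dot\g_i\le n$, and $\G$ is compact in the uniform metric. The \emph{path method} of $\g$, and the \emph{ensemble} of a Borel probability measure $\mu$ on $\G$, are
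\begin{equation}\label{eq:classical}
A_i^\g(F)=\int_0^1\partial_iF(\g(t))\,\dot\g_i(t)\,dt,\qquad A(F)=\int_\G A^\g(F)\,d\mu(\g).
\end{equation}
IG is the method of the straight path $t\one$. We say that $\mu$ \emph{represents the smooth part} of $A$ if \eqref{eq:classical} holds for polynomials.

\begin{known}[{\citealp[Theorems 2 and 3]{lhr}}]\label{thm:old}\leavevmode
\begin{enumerate}
\item A method on $C^1$ networks is axiomatic if and only if it is an ensemble \eqref{eq:classical}.
\item Suppose an axiomatic method with ensemble $\mu$ is also defined at $F\in\F^2$. Let $U$ be the open set of full measure, constructed in their Lemma~2, on which $F$ is analytic. If $\mu$-almost every path lies in $U$ at almost all times, then \eqref{eq:classical} holds for $F$.
\end{enumerate}
\end{known}

\subsection{Related Work}

In cost sharing, \citet{fm} represent additive methods on smooth costs by one measure per agent, and \citet{friedman} represents them by paths. For integer demands, \citet{wang} and \citet{mv} obtain representations by lattice paths and network flows. \citet{h00} identifies path values as the extreme non-symmetric values on spaces of smooth games. For certain non-differentiable costs, \citet{h01} uses the standard axioms for Aumann--Shapley prices to single out one mechanism, derived from \citet{mertens}. Our aim is to describe the whole family left by the four axioms.

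In machine learning, \citet{lerma} prove completeness for Lipschitz models that are differentiable almost everywhere along the path. \citet{lr} characterize IG on the set of problems where its integral exists. Recently, \citet{zhang} proved uniqueness of the line integral along a fixed path for $C^1$ models, and \citet{fanale} gave a Riesz representation that agrees with Theorem~\ref{thm:old} where both apply. Generalized gradients that obey a chain rule along curves are studied by \citet{bp}. Our gradient rules borrow this requirement, but belong to a single path and must be linear in the model.

\section{Remarks on the Null-Set Assumption}

The assumption in Theorem~\ref{thm:old} fails in ordinary situations. If a network takes the maximum of two pixels that are equal in the input and equal in the baseline, the straight path stays on the tie from start to finish. One might hope to handle such cases by perturbing the path, or by integrating a subgradient in the sense of \citet{clarke}. Neither repair produces all axiomatic methods. Our examples use the following paths.

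\begin{definition}[Staircase Method]
A \emph{staircase} $\sigma$ is a finite sequence of points of $K$ in which each step changes one coordinate. Unless stated otherwise it runs from $0$ to $\one$. Its \emph{backtracking} $\back(\sigma)$ is the total length of the steps that decrease a coordinate. Its method assigns to feature $i$ the sum $A_i^\sigma(F)$ of the increments of $F$ over the steps in coordinate $i$.
\end{definition}

The method $A^\sigma$ is linear and complete, and
\begin{equation}\label{eq:stair}
|A^\sigma_i(F)|\le(1+2\back(\sigma))\|F\|,\qquad
A_i^\sigma(F)\ge-\back(\sigma)\|F\|\ \text{ for $i$-monotone $F$}.
\end{equation}
By Lemma~\ref{lem:M}, a pointwise limit of convex combinations of staircase methods is axiomatic if the backtracking tends to zero.

\begin{proposition}\label{prop:naive}
Let $n=3$.
\begin{enumerate}
\item There are $F\in\PL$ and an axiomatic method on $\Lip$ with $A_1(F)=1$, although $A_1^\g(F)\le\frac12$ for every monotone path for which this integral exists, including every staircase without backtracking.
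\item There is an axiomatic method on $\Lip$ with smooth part IG that assigns $(1,0,-1)$ to $|y_1-2y_2+y_3|$. This method is not obtained by integrating Clarke subgradients over any ensemble of monotone paths.
\end{enumerate}
\end{proposition}

\section{Establishing the Characterization with Gradient Rules}

\subsection{The Characterization Theorem}

Proposition~\ref{prop:naive} tells us to ask less of a substitute gradient than that it be a subgradient. We constrain each coordinate separately. For $F\in\Lip$ and $y\in K$, let
\[
\partial_i^+F(y)=\lim_{r\downarrow0}\ \esssup_{z\in K,\ |z-y|<r}\partial_iF(z),\qquad \partial_i^-F=-\partial_i^+(-F).
\]
Both equal $\partial_iF(y)$ if $F$ is $C^1$ near $y$.

\begin{definition}[Gradient Rule]
A \emph{gradient rule} along $\g\in\G$ is a linear map $D:\F\to L^\infty([0,1])^n$ such that for every $F\in\F$ and almost every $t$,
\begin{gather}
\partial_i^-F(\g(t))\le D_iF(t)\le\partial_i^+F(\g(t))\quad\text{for all }i,\tag{G1}\label{G1}\\
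\sum_iD_iF(t)\,\dot\g_i(t)=\frac{d}{dt}F(\g(t)).\tag{G2}\label{G2}
\end{gather}
Its \emph{generalized path method} is $A_i^{\g,D}(F)=\int_0^1D_iF(t)\,\dot\g_i(t)\,dt$.
\end{definition}

A gradient rule returns the true gradient wherever the model is smooth. On a kink it picks each partial derivative from the range of nearby values, subject to the chain rule.

\begin{lemma}\label{lem:exist}
Every generalized path method is axiomatic. Every $\g\in\G$ carries a gradient rule on $\Lip$.
\end{lemma}

For the converse, the model class must be rich enough to localize a model.

\begin{definition}[Admissible Class]
A model class $\F$ is \emph{admissible} if $y_jF\in\overline\F$ for all $F\in\F$ and all $j$.
\end{definition}

In that case $\overline\F$ is closed under multiplication by polynomials, so it contains the polynomials and all $C^1$ functions.

\begin{lemma}\label{lem:adm}
A model class is admissible in each of the following cases:
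\begin{enumerate}
\item it is closed under products, as are $\F^2$, $\Lip$ and the real-analytic functions;
\item it consists of $C^1$ functions and contains the polynomials;
\item it is closed under $F\mapsto\rho\circ F$, where $\rho$ is the ReLU or a fixed non-affine $C^2$ activation.
\end{enumerate}
In the last case $\overline\F$ is closed under products. A sum of admissible classes is admissible.
\end{lemma}

\begin{theorem}[Characterization Theorem for Non-Smooth Models]\label{thm:main}
Let $\F$ be admissible, for example $\PL$, $\F^2$ or $\Lip$. For a method $A$ on $\F$, the following are equivalent:
\begin{enumerate}
\item $A$ satisfies completeness, linearity, sensitivity(b) and NDP.
\item There are a Borel probability measure $\mu$ on $\G$ and a gradient rule $D^\g$ along each $\g\in\G$ such that, for every $F\in\F$ and every $i$,
\begin{equation}\label{eq:main}
A_i(F)=\int_\G\left(\int_0^1D^\g_iF(t)\,\dot\g_i(t)\,dt\right)d\mu(\g),
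\end{equation}
the inner integral being measurable in $\g$ for the completion of $\mu$.
\end{enumerate}
The measure $\mu$ can be chosen to depend only on the smooth part of $A$.
\end{theorem}

One measure and one family of rules serve all models at once, and each member of the ensemble is itself axiomatic. On $C^1$ models \eqref{G1} forces $D^\g F=\nabla F(\g)$, and we recover the first part of Theorem~\ref{thm:old}.

Here is an outline of the proof, which is in Appendix~\ref{app:main}. The smooth part of $A$ defines a flow from $0$ to $\one$. We decompose it into integral curves of a single vector field, so that the paths through a point share their velocity there. Each $A_i$ is an average of $\partial_iF$, and we localize this average to a density along the flow. Completeness for the products $\phi F$, with $\phi$ a polynomial, forces these densities to sum to the derivative of $F$ along the paths. This holds outside a null set of paths that depends on $F$, and a last averaging step removes that dependence.

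Some richness of the class is needed.

\begin{proposition}\label{prop:adm}
For $n=4$ there is a model class, spanned by the polynomials and one $F\in\F^2$, with an axiomatic method that has no representation \eqref{eq:main}.
\end{proposition}

\subsection{The Exact Range of an Attribution}

The next result does not assume admissibility, so it also applies to methods defined on only part of $\F^2$. For a Borel probability measure $\mu$ on $\G$, put
\[
B_i^\pm(F)=\int_\G\int_0^1\partial_i^\pm F(\g(t))\,\dot\g_i(t)\,dt\,d\mu(\g).
\]

\begin{theorem}[Exact Range]\label{thm:range}
Suppose $\overline\F$ contains the polynomials, and fix $\mu$, $F\in\F$ and $i$. Every axiomatic method on $\F$ whose smooth part is represented by $\mu$ satisfies
\[
B_i^-(F)\le A_i(F)\le B_i^+(F).
\]
If all models in $\F$ are piecewise $C^1$, then every value in this interval is attained by such a method.
\end{theorem}

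On $\F^2$, then, the smooth part determines $A_i(F)$ if and only if $(\partial_i^+F-\partial_i^-F)(\g(t))\,\dot\g_i(t)=0$ for $\mu\otimes dt$-almost every $(\g,t)$. The null-set assumption implies this condition, which gives the second part of Theorem~\ref{thm:old}.

\section{A Characterization by Staircase Methods}

Gradient rules are specified by their properties. For ReLU networks, all axiomatic methods can also be generated from explicit ones.

\begin{definition}[Staircase Limit]
A method $A$ on $\F$ is a \emph{staircase limit} if, for all $F_1,\dots,F_m\in\F$ and $\epsilon>0$, some finite convex combination $B$ of staircase methods, each with backtracking at most $\epsilon$, satisfies $|A(F_l)-B(F_l)|\le\epsilon$ for every $l$.
\end{definition}

\begin{theorem}[Staircase Characterization]\label{thm:stair}
Suppose $\PL\subset\F\subset\overline{\PL}$, or $\F=\Lip$. For a method $A$ on $\F$, the following are equivalent:
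\begin{enumerate}
\item $A$ satisfies completeness, linearity, sensitivity(b) and NDP.
\item $A$ is a staircase limit.
\item $A$ extends to an axiomatic method on $\Lip$.
\end{enumerate}
Conditions 2 and 3 are equivalent on every model class.
\end{theorem}

By Lemma~\ref{lem:adm} and polynomial approximation, $\overline{\PL}$ contains every ReLU network followed by $C^1$ layers, such as a softmax. Proposition~\ref{prop:naive} shows that the small amount of backtracking cannot be forbidden.

The proof is a continuous form of the duality between flows and potentials in a network. If $A$ is not a staircase limit, a shortest-path problem produces a Lipschitz potential $W$ on which completeness and \eqref{M} conflict. For ReLU networks the difficulty is that $W$ need not be a network. We approximate it by one while almost preserving gradient bounds that jump across hyperplanes (Lemma~\ref{lem:pl}).

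Since $\F^2$ lies between the two classes in Theorem~\ref{thm:stair}, one would expect the theorem to hold there as well. It does not.

\begin{theorem}\label{thm:horn}
For $n=4$ there is an axiomatic method on $\F^2$, with smooth part IG, that has no axiomatic extension to $\Lip$. In particular, it is not a staircase limit.
\end{theorem}

On $\F^2$, therefore, the gradient rules of Theorem~\ref{thm:main} describe strictly more methods than staircase limits do.

\section{Summary}

We characterized the methods satisfying completeness, linearity, sensitivity(b) and NDP on non-smooth networks, with no assumption on how paths meet kinks. They are the ensembles of monotone paths with gradient rules. We found the exact range of each attribution given the smooth part, and for ReLU networks we gave an equivalent description by staircases. The results are structural: the proofs use the Hahn--Banach theorem and ultrafilter limits, and do not give algorithms. We have not determined whether Theorem~\ref{thm:horn} has an analogue for $n=2$ or $n=3$.

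\appendix
\section*{Appendix}

Throughout, $\LIM_k$ is the limit along a fixed free ultrafilter on $\mathbb N$. It exists for bounded real sequences and, in the weak$^*$ topology, for bounded sequences in $L^\infty([0,1])$. It is linear, preserves inequalities, and extends the usual limit. We also use two standard facts. First, two Lipschitz functions have equal derivatives almost everywhere on the set where they are equal. Second, $\partial_i^+F$ dominates $\partial_iF$ almost everywhere and, being bounded and upper semicontinuous, is a decreasing limit of continuous functions.

\section{Proofs of Lemmas~\ref{lem:M}, \ref{lem:exist} and \ref{lem:adm}}

\begin{proof}[Proof of Lemma~\ref{lem:M}]
Let $A$ be axiomatic and $F$ be $i$-monotone. For large $C$, the model $G=F+C\sum_{j\ne i}\sgn(x_j-x_j')y_j$ is $j$-monotone for every $j$. Sensitivity(b) and NDP give $A_i(F)=A_i(G)\ge0$. Conversely, \eqref{M} implies NDP, and applying it to $\pm F$ gives sensitivity(b).
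\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
The method $A^{\g,D}$ is linear, and it is complete by \eqref{G2}. If $F$ is $i$-monotone then $\partial_i^-F\ge0$, so \eqref{G1} gives \eqref{M}.

For existence, let $F_k(y)=\int_KF((1-\frac1k)y+\frac zk)\,dz$. This function is $C^1$, and $\nabla F_k(y)$ is $1-\frac1k$ times the average of $\nabla F$ over a cube of side $\frac1k$ that contains $y$ and lies in $K$. Put $D_iF=\LIM_k(\partial_iF_k)\circ\g$, which is linear in $F$. Since $\limsup_k\partial_iF_k\le\partial_i^+F$ pointwise, Fatou's lemma gives the upper bound in \eqref{G1}. Replacing $F$ by $-F$ gives the lower bound. Taking limits in $F_k(\g(t))-F_k(0)=\int_0^t\nabla F_k(\g)\cdot\dot\g$ and differentiating in $t$ gives \eqref{G2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
The first case and the statement on sums are immediate. The second holds because polynomials are dense in $C^1(K)$.

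In the third case, it suffices by polarization and continuity of multiplication to show $F^2\in\overline\F$ for $F\in\F$. For this we need functions $p_k$ with $p_k\circ F\in\F$ that converge to $t^2$ in Lipschitz norm on an interval containing $F(K)$. For the ReLU, take piecewise linear interpolants of $t^2$. For a $C^2$ activation, choose $t_0$ with $\rho''(t_0)\neq0$ and take
\[
p_k(t)=\frac{2k^2}{\rho''(t_0)}\Big(\rho(t_0+t/k)-\rho(t_0)-\rho'(t_0)t/k\Big).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first write each attribution as an average of a partial derivative. The measures $\nu_i$ below correspond to those of \citet{fm}.

\begin{lemma}\label{lem:means}
Let $A$ be axiomatic on $\F$, and suppose $\overline\F$ contains the polynomials.
\begin{enumerate}
\item There are positive linear functionals $L_i$ on $L^\infty(K)$ with $L_i(1)=1$ such that, for all $F\in\overline\F$, we have $A_i(F)=L_i(\partial_iF)$ and $\sum_iL_i(\partial_iF)=F(\one)-F(0)$.
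\item The probability measure $\nu_i$ representing $L_i$ on $C(K)$ depends only on the smooth part of $A$. If $\mu$ represents the smooth part, then $\int h\,d\nu_i=\int_\G\int_0^1h(\g)\dot\g_i\,dt\,d\mu$ for all bounded Borel $h$.
\item The only $\mu$ representing IG on polynomials is the point mass at the straight path.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:dom}, $\partial_iF\mapsto A_i(F)$ is a well-defined linear functional on a subspace of $L^\infty(K)$, dominated by the sublinear functional $\esssup$. Let $L_i$ be a Hahn--Banach extension with the same domination. It is positive and $L_i(1)=1$. Both identities pass to $\overline\F$ by continuity.

Every polynomial is $\partial_i$ of a polynomial, and a measure on $K$ is determined by its integrals of polynomials. This proves the second part. It follows that $\frac1n\sum_i\nu_i$ is the law of $\g(t)$ under $\mu\otimes dt$. For IG this law is carried by the diagonal, so by continuity $\mu$-almost every path is $t\one$.
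\end{proof}

We use the following case of the superposition principle \citep[Lemma 8.1.2 and Theorem 8.2.1]{ags}.

\begin{known}\label{thm:super}
Let $(\lambda_t)_{0<t<1}$ be a Borel family of probability measures on $\R^n$, and let $\tau$ be a bounded Borel vector field. Suppose $\int_0^1\int(\partial_t\Phi+\tau\cdot\nabla_y\Phi)\,d\lambda_t\,dt=0$ for all $\Phi\in C_c^\infty((0,1)\times\R^n)$. Then there is a Borel probability measure $\mu$ on $C([0,1];\R^n)$, concentrated on absolutely continuous curves with $\dot\g=\tau(\g)$ almost everywhere, under which $\g(t)$ has law $\lambda_t$ for almost every $t$.
\end{known}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$2)\Rightarrow1)$: Each $A^{\g,D^\g}$ is axiomatic by Lemma~\ref{lem:exist}, and averaging preserves the axioms.

$1)\Rightarrow2)$: Take $L_i$ and $\nu_i$ from Lemma~\ref{lem:means}.

\medskip\noindent\emph{Step 1: the paths.}
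Let $\lambda=\frac1n\sum_i\nu_i$. Write $\nu_i=\tau_i\lambda$, choosing Borel functions with $\tau_i\ge0$ and $\sum_i\tau_i=n$ on all of $\R^n$. Completeness gives
\begin{equation}\label{eq:div}
\int\tau\cdot\nabla\phi\,d\lambda=\phi(\one)-\phi(0)\qquad(\phi\in C^1).
\end{equation}
Let $s(y)=\frac1n\sum_iy_i$, so that $\tau\cdot\nabla s=1$. Taking $\phi=\psi\circ s$ gives $\int\psi'(s)\,d\lambda=\int_0^1\psi'$. Thus $s$ is uniform on $[0,1]$ under $\lambda$, and we can disintegrate $\lambda=\int_0^1\lambda_t\,dt$ with $\lambda_t$ a probability measure on $K\cap\{s=t\}$. Taking $\phi(y)=\Phi(s(y),y)$ in \eqref{eq:div} gives the hypothesis of Theorem~\ref{thm:super}. Let $\mu$ be the resulting measure.

By Fubini's theorem and continuity, $\mu$-almost every path has $\g(t)\in K$ and $s(\g(t))=t$ for all $t$. It is monotone because $\tau\ge0$. So $\mu$ is a measure on $\G$, built from the $\nu_i$ alone, and
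\begin{equation}\label{eq:law}
\g(t)\text{ has law $\lambda$ under }\mu\otimes dt,\qquad \dot\g(t)=\tau(\g(t))\quad\mu\otimes dt\text{-a.e.}
\end{equation}

\medskip\noindent\emph{Step 2: local attributions.}
For $F\in\F$ and $\phi\in C(K)$, positivity gives
\[
|L_i(\phi\,\partial_iF)|\le\|F\|\,L_i(|\phi|)\le n\|F\|\int|\phi|\,d\lambda.
\]
Hence there is a unique $d_iF\in L^\infty(\lambda)$ with
\begin{equation}\label{eq:density}
L_i(\phi\,\partial_iF)=\int\phi\,d_iF\,d\lambda\qquad(\phi\in C(K)).
\end{equation}
It is linear in $F$ and bounded by $n\|F\|$. If $\psi$ is continuous and $\psi\ge\partial_i^+F$, then $L_i(\phi\,\partial_iF)\le L_i(\phi\psi)$ for $\phi\ge0$. Therefore
\begin{equation}\label{eq:localbound}
d_iF\le\psi\,\tau_i\qquad\lambda\text{-a.e.}
\end{equation}

\medskip\noindent\emph{Step 3: the chain rule.}
Extend $F$ to a Lipschitz function on $\R^n$, and define the bounded Borel function
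\[
F^\tau(y)=\limsup_{k\to\infty}k\big(F(y+\tau(y)/k)-F(y)\big).
\]
If $\dot\g(t)=\tau(\g(t))$ and $(F\circ\g)'(t)$ exists, then $(F\circ\g)'(t)=F^\tau(\g(t))$, since $F$ is Lipschitz. This holds $\mu\otimes dt$-almost everywhere.\footnote{Differentiating a Lipschitz function along a flow by decomposing the flow into curves is a known device; see \citet{am} and \citet[Theorem 3.1]{irving}.}

Let $\phi$ be a polynomial. Integrating the derivative of $\phi F$ along the paths and using \eqref{eq:law},
\[
(\phi F)(\one)-(\phi F)(0)=\int\big(\phi\,F^\tau+F\,\tau\cdot\nabla\phi\big)\,d\lambda.
\]
By admissibility $\phi F\in\overline\F$. Since $F\partial_i\phi$ is continuous, Lemma~\ref{lem:means} and \eqref{eq:density} also give
\[
(\phi F)(\one)-(\phi F)(0)=\sum_iL_i(\phi\,\partial_iF+F\,\partial_i\phi)
=\int\Big(\phi\sum_id_iF+F\,\tau\cdot\nabla\phi\Big)\,d\lambda.
\]
As $\phi$ is arbitrary, $\sum_id_iF=F^\tau$ holds $\lambda$-almost everywhere. Thus, for $\mu$-almost every $\omega\in\G$,
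\begin{equation}\label{eq:chain}
\sum_i\int_0^td_iF(\omega(r))\,dr=F(\omega(t))-F(0)\qquad\text{for all }t.
\end{equation}

\medskip\noindent\emph{Step 4: one rule on each path.}
The exceptional paths so far depend on $F$, and $\F$ need not be separable. We remove the dependence by the usual construction of a linear lifting \citep{lift}. Take successively finer finite Borel partitions of $\G$ whose mesh tends to zero, and let $P_k(\g)$ be the cell of the $k$-th partition containing $\g$. The set $\G_0$ of paths with $\mu(P_k(\g))>0$ for all $k$ has full measure. For $\g\in\G_0$, define in $L^\infty([0,1])$
\[
h_i^\g F=\LIM_k\left(t\mapsto\frac1{\mu(P_k(\g))}\int_{P_k(\g)}d_iF(\omega(t))\,d\mu(\omega)\right).
\]
By \eqref{eq:law}, this does not depend on the Borel version of $d_iF$. So it is linear in $F$ for every $\g\in\G_0$.

Fix $\g\in\G_0$ and $F\in\F$. Averaging \eqref{eq:chain} over $P_k(\g)$ and taking the limit gives
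\begin{equation}\label{eq:hchain}
\sum_i\int_0^th_i^\g F=F(\g(t))-F(0)\qquad\text{for all }t.
\end{equation}
Next let $\psi\ge\partial_i^+F$ be continuous, and let $J\subset[0,1]$ be an interval. The map $\omega\mapsto\int_J\psi(\omega)\dot\omega_i$ is continuous on $\G$, because uniform convergence in $\G$ implies weak$^*$ convergence of the derivatives. Averaging \eqref{eq:localbound} with the help of \eqref{eq:law} therefore gives $\int_Jh_i^\g F\le\int_J\psi(\g)\dot\g_i$. Let $\psi$ decrease to $\partial_i^+F$, and repeat with $-F$. We obtain
\begin{equation}\label{eq:hbound}
\partial_i^-F(\g)\,\dot\g_i\le h_i^\g F\le\partial_i^+F(\g)\,\dot\g_i\qquad\text{a.e.}
\end{equation}
Set $D_i^\g F=h_i^\g F/\dot\g_i$ at the times when $\dot\g_i>0$. At the other times, and for $\g\notin\G_0$, use the rule of Lemma~\ref{lem:exist}. For $\g\in\G_0$, \eqref{eq:hbound} gives \eqref{G1} and shows that $D_i^\g F\,\dot\g_i=h_i^\g F$ almost everywhere. Then \eqref{eq:hchain} gives \eqref{G2}. So every $D^\g$ is a gradient rule.

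Finally, let $Z(\omega)=\int_0^1d_iF(\omega(t))\,dt$, a bounded Borel function on $\G$. For $\g\in\G_0$, the number $\int_0^1h_i^\g F$ is the $\LIM$ of the averages of $Z$ over $P_k(\g)$. The partitions generate the Borel $\sigma$-algebra, so by martingale convergence this number equals $Z(\g)$ for $\mu$-almost every $\g$. It is therefore measurable for the completion of $\mu$, and its integral is $\int Z\,d\mu=\int d_iF\,d\lambda=A_i(F)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:range}}

\begin{proof}
For continuous $\psi\ge\partial_i^+F$, Lemma~\ref{lem:means} gives $A_i(F)\le\int\psi\,d\nu_i$. Letting $\psi$ decrease to $\partial_i^+F$ gives $A_i(F)\le B_i^+(F)$. The lower bound follows from $-F$.

Now let all models be piecewise $C^1$. The methods in question form a convex set, and we may replace $F$ by $-F$, so it suffices to attain $B_i^+(F)$. Fix a Borel version of $\partial_iF$. The sets
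\[
S_k(y)=\{z\in K:\ |z-y|<1/k,\ \partial_iF(z)>\partial_i^+F(y)-1/k\}
\]
have positive measure and are jointly Borel in $(y,z)$. For $G\in\Lip$, let $T_kG(y)$ be the average of $\nabla G$ over $S_k(y)$, and put
\[
A_j(G)=\LIM_k\int_\G\int_0^1(T_kG)_j(\g(t))\,\dot\g_j(t)\,dt\,d\mu(\g).
\]
This method is linear, is continuous in $\|\cdot\|$, and satisfies \eqref{M}. We have $T_kG\to\nabla G$ for polynomials $G$, and $(T_kF)_i\to\partial_i^+F$, both pointwise. By dominated convergence, $\mu$ represents the smooth part and $A_i(F)=B_i^+(F)$.

It remains to check completeness for $G\in\F$. Call a piece $g$ of $G$ active at $y$ if it is defined at $y$ and $g(y)=G(y)$. At almost every point near $y$, the gradient of $G$ is that of a piece active at $y$. So the distance from $T_kG(y)$ to the convex hull of $\{\nabla g(y):g\text{ active at }y\}$ tends to zero. For each $\g$ and almost every $t$, all pieces active at $\g(t)$ satisfy $\nabla g(\g(t))\cdot\dot\g(t)=(G\circ\g)'(t)$, because $g\circ\g$ and $G\circ\g$ have equal derivatives almost everywhere on the set where they agree. Hence $T_kG(\g)\cdot\dot\g\to(G\circ\g)'$ almost everywhere, and $\sum_jA_j(G)=G(\one)-G(0)$.
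\end{proof}

\section{Proof of Theorem~\ref{thm:stair}}

A \emph{polyhedral field} $c$ consists of finitely many hyperplanes in $\R^n$ and an $\R^n$-valued function that is constant on each component, or \emph{chamber}, of their complement. A Lipschitz function $U$ on $\R^n$ is \emph{$c$-feasible} if $\nabla U\le c$ coordinatewise, almost everywhere. In this section PL means continuous and piecewise affine with finitely many pieces, and homogeneous means positively homogeneous of degree one.

\begin{lemma}\label{lem:pl}
If $W$ is $c$-feasible and $\eta>0$, there is $\widetilde W\in\PL$ with $|\widetilde W-W|\le\eta$ on $K$ and $\nabla\widetilde W\le c+\eta\one$ almost everywhere on $K$.
\end{lemma}

Mollifying $W$ would mix the bounds of different chambers. We instead glue local approximations by maxima, in the manner of \citet{richberg}.

\begin{proof}
Below, $C$ denotes constants depending only on $n$. Since $\eta$ is arbitrary, it suffices at each stage to obtain errors $C\eta$.

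\medskip\noindent\emph{Blow-ups.}
Let $U$ be $c$-feasible and $p\in\R^n$. Define $c_p(v)=c(p+sv)$ for small $s>0$. This is a polyhedral field whose hyperplanes are those of $c$ through $p$, translated to the origin, and $c(p+v)=c_p(v)$ for $v$ near $0$. Let
\[
U_p(v)=\liminf_{s\downarrow0}\frac{U(p+sv)-U(p)}s .
\]
This function is Lipschitz and homogeneous. If $v$ and $v+he_i$, with $h>0$, lie in one chamber of $c_p$, then $p+sv$ and $p+sv+she_i$ lie in one chamber of $c$ for small $s$. Chambers are convex, so $U_p(v+he_i)\le U_p(v)+h\,(c_p)_i(v)$. Thus $U_p$ is $c_p$-feasible. The difference quotients are uniformly Lipschitz in $v$, so compactness of the unit sphere gives
\begin{equation}\label{eq:dini}
U(p+v)\ge U(p)+U_p(v)-\eta|v|_1\qquad\text{for all sufficiently small }v.
\end{equation}

\medskip\noindent\emph{Gluing.}
Let $U$ be continuous on a set $X\subset\R^n$. Suppose we have finitely many closed polyhedra $Q_j$ and PL functions $\phi_j$ such that $\phi_j<U$ on $X\cap\partial Q_j$, and the sets $Q_j\cap\{\phi_j>U\}$ cover $X$. Then
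\[
\Phi(v)=\max\{\phi_j(v):v\in Q_j\}
\]
exceeds $U$ on $X$ and has finitely many affine pieces. It is also continuous on $X$. Indeed, near $v\in X$ the indices with $v\in\partial Q_j$ cannot attain the maximum, so $\Phi$ is locally the maximum over the indices with $v\in\operatorname{int}Q_j$.

\medskip\noindent\emph{The homogeneous case.}
We claim the following. Let $E$ be a linear subspace contained in every hyperplane of $c$. Let $U$ be $c$-feasible and homogeneous, with $U(v+e)=U(v)+U(e)$ for all $v\in\R^n$ and $e\in E$. Then for every $\eta>0$ there is a homogeneous PL function $V$ with
\[
V\le U,\qquad V(v+e)=V(v)+U(e)\quad(e\in E),\qquad \nabla V\le c+\eta\one\ \text{ a.e.}
\]
We use induction on the codimension of $E$. The function $U$ is linear on $E$. After subtracting a linear function from $U$, and its gradient from $c$, we may assume $U(v+e)=U(v)$. If $E=\R^n$, take $V=0$.

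Otherwise, let $\pi$ be the orthogonal projection onto $E^\perp$. Fix a unit vector $p\in E^\perp$ and put $E'=E+\R p$. Every hyperplane of $c_p$ contains $E'$. For small $s$, homogeneity gives $U(p+s(v+tp))=(1+st)\,U(p+\frac s{1+st}v)$, and hence
\[
U_p(v+e+tp)=U_p(v)+tU(p)\qquad(e\in E,\ t\in\R).
\]
The induction hypothesis applies to $U_p$, $c_p$ and $E'$. Let $V_p$ be the function it provides.

Write $v=e+tp+z$ with $e\in E$ and $z\perp E'$, and let $Q=\{v:|z|_1\le rt\}$. For small $r\in(0,1)$ we have $c=c_p$ on $Q$. By \eqref{eq:dini} we also have, on $Q\setminus E$,
\[
U(v)=t\,U(p+z/t)\ge tU(p)+U_p(z)-\eta|z|_1\ge V_p(v)-\eta|z|_1 .
\]
Put $\phi(v)=V_p(v)+\eta(rt-3|z|_1)$. Then $\phi(p)=U(p)+\eta r>U(p)$, and on $Q$,
\[
\phi\le U+\eta(rt-2|z|_1),\qquad \nabla\phi\le c+C\eta\one\ \text{ a.e.}
\]
In particular $\phi<U$ on $\partial Q\setminus E$, and $\phi\le U+\eta|\pi v|_1$ on $Q$.

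The set $\operatorname{int}Q\cap\{\phi>U\}$ is an open, $E$-invariant cone containing $p$. Finitely many such cones cover the unit sphere of $E^\perp$, and so cover $X=\R^n\setminus E$. Gluing yields a homogeneous, $E$-invariant $\Phi$ with $U<\Phi\le U+\eta|\pi v|_1$ on $X$ and $\nabla\Phi\le c+C\eta\one$ almost everywhere. These bounds show that $\Phi$ extends continuously by zero to $E$. The function $V=\Phi-\eta|\pi v|_1$ proves the claim.

\medskip\noindent\emph{The general case.}
For $p\in K$, apply the claim to $W_p$ and $c_p$ with $E=\{0\}$, obtaining $V_p$. Choose $r\in(0,1)$ so small that on $Q=\{y:|y-p|_1\le r\}$ we have $c(y)=c_p(y-p)$ and \eqref{eq:dini} holds for $W$ with $v=y-p$. Put
\[
\phi(y)=W(p)+V_p(y-p)+\eta(r-3|y-p|_1).
\]
As before, $\phi(p)>W(p)$ and $\phi<W$ on $\partial Q$, while $\phi\le W+\eta$ and $\nabla\phi\le c+C\eta\one$ on $Q$. Take a finite cover of $K$ and glue on $X=K$.
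\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
$2)\Rightarrow3)$, on any model class: The approximating combinations form a net, indexed by finite subsets of $\F$ and $\epsilon\in(0,1]$. Each is defined on $\Lip$ and has coordinates bounded by $3\|F\|$. By Tychonoff's theorem a subnet converges pointwise on $\Lip$. The limit extends $A$ and is axiomatic by \eqref{eq:stair}.

$3)\Rightarrow1)$ is immediate.

$1)\Rightarrow2)$: Suppose $A$ is axiomatic and is not a staircase limit. Then for some $F_1,\dots,F_m$ and $\epsilon>0$, the point $(A(F_l))_l\in\R^{nm}$ lies outside the closed convex hull of the points $(A^\sigma(F_l))_l$ with $\back(\sigma)\le\epsilon$. A separating hyperplane gives linear combinations $G_1,\dots,G_n$ of the $F_l$ with
\begin{equation}\label{eq:sep}
\sum_iA_i(G_i)<I:=\inf_{\back(\sigma)\le\epsilon}\ \sum_iA_i^\sigma(G_i).
\end{equation}
Both sides are continuous in the $G_i$, by \eqref{eq:dom} and \eqref{eq:stair}. So if $\PL\subset\F\subset\overline{\PL}$, we may assume $G_i\in\PL$. Adding a multiple of $y_i$ to $G_i$ changes both sides equally, so we may also assume that $G_i$ is $i$-monotone.

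Choose $\Lambda>0$ with $\Lambda\epsilon\ge I$. Price a step that increases coordinate $i$ at the increment of $G_i$, and a step that decreases a coordinate at $\Lambda$ times its length. All prices are non-negative. Let $W(y)$ be the infimum of the total price over staircases from $0$ to $y$. Then $W(0)=0$, and appending one step gives
\[
-\Lambda h\le W(y+he_i)-W(y)\le G_i(y+he_i)-G_i(y)\qquad(h>0).
\]
So $W$ is Lipschitz and $G_i-W$ is $i$-monotone. Moreover $W(\one)\ge I$: a staircase to $\one$ costs at least $\Lambda\epsilon$ if its backtracking exceeds $\epsilon$, and at least $\sum_iA_i^\sigma(G_i)\ge I$ otherwise.

If $\F=\Lip$, completeness and \eqref{M} give $I\le\sum_iA_i(W)\le\sum_iA_i(G_i)$, contradicting \eqref{eq:sep}. By restriction, this case also proves $3)\Rightarrow2)$ on any model class.

In the other case, extend $W$ and the $G_i$ to $\R^n$ by composing with the coordinatewise projection onto $K$. Then $c=(\partial_1G_1,\dots,\partial_nG_n)$ is a polyhedral field and $W$ is $c$-feasible. Take $\widetilde W$ from Lemma~\ref{lem:pl}. Completeness and \eqref{eq:dom} give
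\[
I-2\eta\le\widetilde W(\one)-\widetilde W(0)=\sum_iA_i(\widetilde W)\le\sum_iA_i(G_i)+n\eta,
\]
which contradicts \eqref{eq:sep} for small $\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:horn}}

The idea is that a network with analytic layers cannot have a first-order kink across the curve $v=u^{4/3}$ at the origin, whereas a Lipschitz function can. We let different features read the gradient on different sides of this curve.

\begin{proof}
Let $\alpha=(1,-1,-1,1)$, $\beta=(1,1,-1,-1)$ and $\zeta=(1,-1,1,-1)$. Use the coordinates
\[
y=t\one+\tfrac14(u\alpha+v\beta+z\zeta),\qquad\text{so that}\quad u=\alpha\cdot y,\quad v=\beta\cdot y,\quad z=\zeta\cdot y.
\]
Let $g=v^3-u^4$, and define the non-empty open subsets of $\R^3$
\begin{gather*}
H_k=\{(u,v,z):\ 0<u<1/k,\ |v-u^{4/3}|<u^2,\ |z|<u^2\},\\
H_k^+=H_k\cap\{-g<z<0\},\qquad H_k^-=H_k\cap\{0<z<-g\}.
\end{gather*}
For $h\in L^\infty(K)$, extended by zero, let $L^\pm(h)$ be the $\LIM_k$ of the average of $h$ over $(0,1)\times H_k^\pm$. Set
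\[
A_i(F)=L^+(\partial_iF)\quad(i=1,2),\qquad A_i(F)=L^-(\partial_iF)\quad(i=3,4).
\]
This method is linear and satisfies \eqref{M}. It equals IG on $C^1$ functions because $H_k$ shrinks to the origin.

\medskip\noindent\emph{Completeness on $\F^2$.}
Since $\partial_t=\one\cdot\nabla$ and $4\partial_v=\beta\cdot\nabla$,
\[
\sum_iA_i(F)=\tfrac12(L^++L^-)(\partial_tF)+2(L^+-L^-)(\partial_vF).
\]
Integrating in $t$ first gives $L^\pm(\partial_tF)=F(\one)-F(0)$. We must show that the last term vanishes.

Outside a null set, $\nabla F(y)=\nabla f(y)$ for every piece $f$ of $F$ with $f(y)=F(y)$. Fix $t\in(0,1)$ for which the slice of this null set is null, as it is for almost every $t$. Take a list of pieces for a neighbourhood of $t\one$, and assign to each piece its triple $(f,\partial_uf,\partial_vf)=(q_0,q_1,q_2)$ at $t\one$. On $H_k$, Taylor's theorem gives
\[
f(t,u,v,z)=q_0+q_1u+q_2u^{4/3}+O(u^2).
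\]
So for large $k$, pieces with different triples differ at every point of $H_k$. For each triple, consider the subset of $H_k$ where $F$ agrees with a piece having that triple. These finitely many sets are relatively closed and disjoint, and they cover the connected set $H_k$. Hence only one triple occurs, and the averages of $\partial_vF(t,\cdot)$ over $H_k^+$ and $H_k^-$ both tend to its entry $q_2$. Dominated convergence in $t$ gives $(L^+-L^-)(\partial_vF)=0$.

\medskip\noindent\emph{No extension.}
Let $G=\max(z+g,0)-\max(z,0)\in\F^2$. It equals $z+g$ over $H_k^+$ and $-z$ over $H_k^-$. Since $\nabla g$ vanishes on the diagonal, $A_i(G)=\beta_i\zeta_i$.

Suppose $A$ has an axiomatic extension to $\Lip$, with functionals $L_i$ as in Lemma~\ref{lem:means}. Its smooth part is IG, so each $\nu_i$ is carried by the diagonal. Consequently $L_i(h)=0$ whenever $|h|$ is bounded by a continuous function vanishing on the diagonal. Call such $h$ negligible.

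Let $\chi=1_{\{z+g>0\}}-1_{\{z>0\}}$. Then $\partial_iG-\zeta_i\chi$ is negligible, so $L_i(\beta_i\chi)=1$. At each point $\chi$ is $0$ or $\sgn g$, which gives
\[
0\le1-\beta_i\sgn g\le2(1-\beta_i\chi).
\]
It follows that $L_i(\beta_i\sgn g)=1$. Now take the Lipschitz function $w=\big|v-|u|^{4/3}\big|$. Since $v-|u|^{4/3}$ has the sign of $g$, the function $\partial_iw-\beta_i\sgn g$ is negligible. Thus $A_i(w)=1$ for all four features. But $w(\one)=w(0)=0$, contradicting completeness. By Theorem~\ref{thm:stair}, $A$ is not a staircase limit.
\end{proof}

\section{Counterexamples for Propositions~\ref{prop:naive} and~\ref{prop:adm}}

\begin{proof}[Proof of Proposition~\ref{prop:naive}]
1) Let
\[
r=\max\big\{0,\ \min(\tfrac12-y_1,\,y_3-\tfrac12),\ \min(y_1-\tfrac12,\,\tfrac12-y_3)\big\},\qquad
F=\max\{-r,\ \min(y_1-y_2,\,r)\}.
\]
Then $|\partial_1F|\le1$. Outside $R_1=\{y_1<\frac12<y_3\}$ and $R_2=\{y_3<\frac12<y_1\}$ we have $F=0$, and also $\partial_1F=0$ unless $y_1=\frac12$. A monotone path cannot meet both $R_1$ and $R_2$. So only half of the range of $y_1$ contributes, and $A_1^\g(F)\le\frac12$.

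For $k\ge2$, define $\sigma_k$ as follows. Raise $y_3$ to $\frac12+\frac1k$. Raise $y_1$ and $y_2$ alternately, in steps of $1/(2k^2)$, to $\frac12$. Lower $y_3$ to $\frac12-\frac1k$, raise $y_1$ and $y_2$ in the same way to $1$, and finally raise $y_3$ to $1$. The backtracking is $2/k$, so $A=\LIM_kA^{\sigma_k}$ is axiomatic. During the alternating steps, $F=y_1-y_2$ whenever $|y_1-\frac12|\ge\frac1k$. Hence $1-4/k\le A_1^{\sigma_k}(F)\le1$, and $A_1(F)=1$.

2) Let $\sigma_k$ raise $y_1,y_2,y_3$ in turn by $1/k$, and repeat this $k$ times. Then $A=\LIM_kA^{\sigma_k}$ is axiomatic, and its smooth part is IG by convergence of Riemann sums. In each round, $y_1-2y_2+y_3$ takes the values $0,\frac1k,-\frac1k,0$. Its absolute value therefore receives $(1,0,-1)$ from every $\sigma_k$. An ensemble that integrates Clarke subgradients and equals $A$ would represent IG on polynomials, so by Lemma~\ref{lem:means} it would use only the straight path. It would then return an average of subgradients of $|y_1-2y_2+y_3|$, which is a multiple of $(1,-2,1)$.
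\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adm}]
Let $s=\frac14\sum_iy_i$, write $t_+=\max(t,0)$, and put
\[
F=(\tfrac12-s)_+|y_1-y_2|+(s-\tfrac12)_+|y_3-y_4|.
\]
At $t\one$ we have $F=0$, with $\partial_i^\pm F=\pm(\frac12-t)_+$ for $i=1,2$ and $\partial_i^\pm F=\pm(t-\frac12)_+$ for $i=3,4$. By Theorem~\ref{thm:range}, for each $i$ there is an axiomatic method $A^{(i)}$ on $\F^2$ with smooth part IG such that $A_i^{(i)}(F)$ is $\frac18$ for $i=1,2$ and $-\frac18$ for $i=3,4$. On the span of $F$ and the polynomials, set $A_i=A_i^{(i)}$. This method is linear, satisfies \eqref{M}, and is complete on $F$ and on polynomials, so it is axiomatic.

By Lemma~\ref{lem:means}, a representation \eqref{eq:main} would consist of one gradient rule $D$ on the straight path. For $t>\frac12$, \eqref{G1} gives $D_1F=D_2F=0$. For $t<\frac12$ it gives $D_3F=D_4F=0$, and then \eqref{G2} gives $D_1F+D_2F=0$. So $A_1(F)+A_2(F)$ would be $0$, whereas it is $\frac14$.
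\end{proof}

\end{document}
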